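# THE PRICE OF EXACT CALIBRATION MAPS FOR SEGMENTATION LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A segmentation network is expected to deliver both a mask with high overlap and the posterior probability of each voxel. Recent work trains with an overlap loss and undoes the resulting distortion with an image-dependent map, which is exact when the annotated volume does not vary. We determine what it costs to make such a correction exact when the volume does vary, even if the loss may be redesigned. We measure a loss by its *Dice ratio*, the worst factor by which preferring a model of lower loss over a confident competitor can increase the Dice error. Soft Dice has a constant ratio. Consider binary segmentation with $N$ voxels, one output per voxel, and arbitrarily dependent labels whose volumes differ by at most a factor $\kappa$ within an image. Among losses whose optimum yields the posterior through an invertible map, the best ratio is $\Theta(\min\{\kappa,\ln N\})$. The same holds for arbitrary maps if the loss is continuous with unique optima. For unrestricted labels the best ratio is $\ln N+O(\ln\ln N)$, attained by a smooth loss in closed form. If the output assigned to a posterior may have excess risk $\delta$, the order becomes $\min\{\ln N,e^{\Theta(1/\delta)}\}$. One additional scalar output per image removes the obstruction: it permits exact posteriors at ratio $2+\varepsilon$, and $2$ is asymptotically optimal for masks obtained by ranking the probabilities.

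## 1 INTRODUCTION

A tumor contour is judged by its overlap with the annotation, while a safety margin around it is drawn at a probability level. These two uses pull training in different directions. Cross-entropy (CE) has the posterior as its optimum, but it charges almost nothing for missing a small lesion. Soft Dice treats small and large objects alike, but it distorts the probabilities.

Anonymous (2026) proposes a way to obtain both. The network is trained with CE + Dice, and its output is corrected by a map that depends on the whole predicted image. The derivation replaces the random volume of the mask by its mean, so the map becomes approximate once annotators disagree about the volume. This leaves the underlying question open: *is there any loss that protects overlap as Dice does, and whose distortion can be undone exactly?*

In this work, we answer this question for losses that may couple all voxels, with maps that may read all outputs. The benefit of an overlap loss appears when a model cannot be right on every image and the loss decides which errors to accept. We quantify it by the Dice ratio (Sec. 3.1). Table 1 summarizes the results.

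| class of losses | best Dice ratio | |
|---|---|---|
| sums of voxelwise terms | at least $2N-1$ | Prop. 2 |
| recoverable at volume spread $\kappa$ | $\Theta(\min\{\kappa,\ln N\})$ | Thm. 1 |
| recoverable for all label laws | $\ln N+O(\ln\ln N)$ | Thm. 1 |
| defect $\delta\le1$ over all label laws | of order $\min\{\ln N,e^{\Theta(1/\delta)}\}$ | Thm. 3 |
| exact posterior, one extra scalar, ranked mask | $2$ as $N\to\infty$ | Thm. 4 |

Table 1: **The price of calibration.** Recoverable losses have an exact calibration map and meet one of the regularity conditions of Definition 1. The defect is defined in Sec. 5.

Three conclusions follow. (1.) The conflict between overlap and calibration is shared by all recoverable losses, and a volume spread of order $\ln N$ already produces it in full, up to a constant. (2.) The conflict is exponentially milder than voxelwise losses suggest. (3.) Its dependence on resolution disappears if the network outputs the object's scale as a separate number.

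## 2 RELATED WORK

Mehrtash et al. (2020) and Bertels et al. (2021) document the miscalibration and volume bias of Dice training. Yeung et al. (2023) modify the loss, Lux et al. (2026) modify its gradient, and Anonymous (2026) inverts its stationarity condition. None of these guarantees exact posteriors under arbitrary label dependence.

The closest lower bound is due to Eelbode et al. (2020). They show that no weighted Hamming similarity approximates Dice, whereas Jaccard does so within a factor of two. We use a multiplicative comparison in the same spirit, applied to errors, and extend the question from voxelwise losses to coupled losses and whole-image corrections.

Nordström et al. (2023) threshold the posterior to optimize Dice against the marginals. Dai & Li (2023) optimize expected Dice under conditional independence, an assumption that Wang & Dai (2026) relax. Waegeman et al. (2014) show that marginals do not determine the optimal mask, and Zhang (2026) shows that exactly Dice-consistent convex surrogates need order $N^2$ outputs. These results concern the optimal decision for one label law. The Dice ratio also covers models that must trade errors between images.

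Losses that elicit a mean have Bregman form (Savage, 1971; Banerjee et al., 2005; Abernethy & Frongillo, 2012). Proposition 3 is a version of this classical fact, and one of its cases uses the principle of Osband (1985). Bolin & Wallin (2023) study scale invariance and robustness of proper scores on the real line. Our constructions use the log-sum-exp potential (Hanson, 2003), a predicted scale (Nix & Weigend, 1994), and the optimality of the largest marginals for precision at $k$ (Wydmuch et al., 2018).

## 3 WHAT A LOSS IS ASKED TO DO

This section formalizes the two requirements. All proofs are in Sup. A. We identify a mask with a subset of the $N\ge2$ voxels and with its indicator vector. For a prediction $A$ and a label $Y$, write

$$k=|A|,\qquad S=|Y|,\qquad d(A,Y)=\frac{|A\triangle Y|}{k+S},\qquad F(A,Y)=\frac{|A\setminus Y|}{k},$$

with $0/0=0$. Thus $d$ is one minus Dice, and $F$ is one minus precision.

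Given an image, the label has a law $p$ with posterior $\eta(p)=\mathbb E_pY$. The point mass at $A$ is $[A]$. The *spread* of $p$ is the ratio of the largest to the smallest value of $S+1$ on its support. The set $\mathcal P_\kappa$ contains the laws of spread at most $\kappa$, so $\mathcal P_{N+1}$ contains all laws.

### 3.1 THE DICE RATIO

A loss is a real-valued function $L(u,Y)$ of an output $u$ and a label. It comes with a rule $m(u)$ that turns outputs into masks, and with a *confident output* $u_A$ for each mask, such that $m(u_A)=A$. The designer chooses both. The usual choices are thresholding at $\frac12$ and $u_A=A$. The risk is $R_p(u)=\mathbb E_pL(u,Y)$, and the Bayes risk is $H(p)=\inf_uR_p(u)$.

The *Dice ratio* is the least $K\ge1$ such that

$$\mathbb E\,L(u(X),Y)\le\mathbb E\,L(u_{A(X)},Y)\ \Longrightarrow\ \mathbb E\,d(m(u(X)),Y)\le K\,\mathbb E\,d(A(X),Y)\tag{1}$$

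for every finitely supported distribution of images and labels $(X,Y)$, every model $u(\cdot)$, and every mask predictor $A(\cdot)$. In any model class, a minimizer of the loss is then within a factor $K$ of the Dice error of the best confident model.

**Proposition 1** (Normal form). *Eq. (1) holds if and only if, after subtracting $L(u_Y,Y)$ from $L$ and multiplying by a positive constant,*

$$d(m(u),Y)\le L(u,Y)\quad\text{and}\quad L(u_A,Y)\le K\,d(A,Y)\qquad\text{for all }u,A,Y.\tag{2}$$

We assume this normalization whenever the ratio is finite. The Bayes risk is concave and then satisfies

$$\min_A\mathbb E_pd(A,Y)\ \le\ H(p)\ \le\ K\min_A\mathbb E_pd(A,Y)\ \le\ K.\tag{3}$$

**Proposition 2** (Standard losses). *Soft Dice has ratio at most $5$. After adding the voxel mean of a loss with values in $[0,C]$ that vanishes at the correct label, such as clipped CE, the ratio is at most $5(1+2C)$. Every loss $\sum_i\ell_i(q_i,Y_i)$ on $[0,1]^N$ has ratio at least $2N-1$.*

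### 3.2 EXACT MAPS

Let the output be $q\in[0,1]^N$. A function $\Psi:[0,1]^N\to[0,1]^N$ is an *exact map* on $\mathcal P_\kappa$ if every $p\in\mathcal P_\kappa$ has an optimal output, and $\Psi(q)=\eta(p)$ at each such output. The map may use any statistic of the whole output, including an estimated foreground fraction or Dice.

**Definition 1.** A loss is *$\kappa$-recoverable* if it has an exact map $\Psi$ on $\mathcal P_\kappa$ and at least one of the following holds.

- (i) $\Psi$ is one-to-one.
- (ii) $L$ is continuous, and every $p\in\mathcal P_\kappa$ has a unique optimal output.
- (iii) $\kappa=N+1$, and $L$ is continuous on the cube and $C^1$ in its interior. Laws of full support have interior optima. The map $\Psi$ sends the open cube continuously into itself and returns the posterior at every interior stationary point of every risk.

### 3.3 ASSUMPTIONS

*Remark 1* (Regularity). Condition (i) asks nothing of the loss, and (ii) asks nothing of the map. Condition (iii) describes maps derived by balancing gradients and does not assume uniqueness. Some condition is necessary: the extra scalar of Theorem 4(b) could be hidden in $N$ outputs by a discontinuous encoding and discarded by a many-to-one map.

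## 4 WHAT AN EXACT MAP COSTS

Let $K^*(N,\kappa)$ be the infimum of the Dice ratio over all $\kappa$-recoverable losses.

**Theorem 1** (The price of an exact map). *For $N\ge2$ and $1\le\kappa\le N+1$, with absolute constants,*

$$\boxed{K^*(N,\kappa)=\Theta\big(\min\{\kappa,\ln N\}\big).}$$

*If $\kappa/\ln N\to\infty$, then $K^*=(1+o(1))\ln N$. For unrestricted laws, $K^*(N,N+1)=\ln N+O(\ln\ln N)$. The upper bounds are attained by continuous losses whose exact map is the identity.*

### 4.1 WHY THE COST ACCUMULATES

A *window* is a set of masks $\{Y:a\le|Y|\le b\}$ with $0\le a<b\le N$ and $b+1\le\kappa(a+1)$. We write $\langle h,p\rangle=\sum_Yh(Y)p(Y)$.

**Proposition 3** (Rigidity). *For a $\kappa$-recoverable loss and any window, there is a function $h$ on the window such that all laws $p,p'$ on it satisfy*

$$\eta(p)=\eta(p')\quad\Longrightarrow\quad H(p)-H(p')=\langle h,p-p'\rangle.\tag{4}$$

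Annotators who often add one voxel to a mask produce the same posterior as annotators who rarely add many. Dice charges much more in the first case, because its error saturates. By Eq. (4), the difference must be carried by a function of the label alone, so it reappears in the Bayes risk of other laws. We track it through $H_k=H(U_k)$, where $U_k$ is uniform on the masks of volume $k$.

**Proposition 4** (Growth across scales). *Let a $\kappa$-recoverable loss satisfy Eq. (2), and let $M$ be an integer with $1\le M\le\kappa-2$. For $1\le k\le N/(M+1)$,*

$$H_{k+1}-H_k\ \ge\ \frac1{2k+1}-\frac{2K}{Mk},\tag{5}$$

$$H_k-H_{k-1}\ \ge\ \frac{H_k}{k}-\frac K{2k-1}-\frac{2K}{Mk}.\tag{6}$$

For large $M$, Eq. (5) makes $H_k$ grow like $\frac12\ln k$. By Eq. (6), once $H_k$ passes roughly $K/2$, the excess grows linearly in $k$ and soon violates $H_k\le K$. This gives the lower bound with its leading constant.

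### 4.2 TWO LOSSES THAT ATTAIN THE BOUND

*Unrestricted laws.* Let $\Lambda=\ln N$ and $\beta=\ln(N\Lambda^2)$. Give voxel $i$ the weight $e^{\beta(q_i-1)}$, and give one dummy voxel the weight $1/\Lambda$. Normalizing yields a probability vector $\pi_q$, which is a softmax over space. Define

$$\boxed{L(q,Y)=\mathrm{KL}(\pi_q\,\|\,\pi_Y).}\tag{7}$$

Take $u_A=A$ and $m(q)\in\arg\min_YL(q,Y)$. This mask consists of the voxels with the largest outputs and is found by sorting.

**Proposition 5** (Spatial softmax). *For large $N$, the loss (7) has the posterior as its unique optimum under every law, and its ratio is at most $\ln N+O(\ln\ln N)$.*

*Bounded spread.* Append a voxel that is always foreground: $\bar q=(1,q)$, $\bar Y=(1,Y)$, $\bar P=1+\sum_iq_i$ and $\bar S=1+S$. With $x=\bar S/\bar P$, define

$$W(q,Y)=\bar S\,\Big\|\frac{\bar q}{\bar P}-\frac{\bar Y}{\bar S}\Big\|^2+(x-1-\ln x),\qquad L=\min\{W,8\kappa\}.\tag{8}$$

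The first term compares shapes, and the second compares volumes.

**Proposition 6** (Shape and volume). *The loss (8) has the posterior as its unique optimum on $\mathcal P_\kappa$. With thresholding at $\frac12$ and $u_A=A$, its ratio is $O(\kappa)$.*

If annotators agree on the volume up to a fixed factor, exact calibration therefore costs only a constant, at every resolution.

### 4.3 HOW WRONG THE PREFERRED MODEL CAN BE

A large ratio might concern only very small Dice errors. For continuous losses with unique optima, it affects the whole range.

**Theorem 2** (Reversal). *Let $r\ge5$ be an integer, $\kappa\ge2r^2+1$ and $N\ge3r^{r+1}$. Let $L$ be $\kappa$-recoverable under condition (ii), and let $u_A$ be its optimal output for $[A]$. There are a distribution on two images with noiseless labels and two confident models, such that the model with strictly lower loss has mean Dice below $4/r$ and the other has mean Dice at least $1-2/r$.*

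## 5 APPROXIMATE MAPS

The inverse of a calibration map assigns an output $T(\eta)$ to each posterior. We now ask only that this output be nearly optimal. A loss in the normal form (2) has *defect* at most $\delta$ if some function $T$ satisfies

$$R_p\big(T(\eta(p))\big)\le H(p)+\delta\qquad\text{for every law }p.$$

Here the output space is arbitrary, and no regularity is assumed.

**Theorem 3** (The trade-off). *There is an absolute $c>0$ such that every loss satisfying Eq. (2) with defect at most $\delta$ has*

$$\boxed{\frac K{\ln N}+\delta\ln(2K)\ \ge\ c.}$$

*Conversely, for every $N$ and every integer $J\ge1$, some loss satisfies Eq. (2) with $K=2^{J+4}$ and has defect at most $36/J$.*

Together with Theorem 1, the best constant $K$ at defect $\delta\in(0,1]$ is of order $\min\{\ln N,e^{\Theta(1/\delta)}\}$. If $K$ stays bounded as $N$ grows, as it does for soft Dice plus clipped CE, the defect stays bounded away from zero for every choice of $T$.

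## 6 ONE MORE OUTPUT

A separate Dice head would supply a good mask, but that mask need not have any relation to the probability map. We keep a single map $q$, read the mask from it, and add one number $v$ per image.

Let $v\in[1,N+1]$, and let $g$ be the Euclidean projection of $\bar q$ onto $\{g\ge0:\sum_ig_i\le2v\}$. Define

$$L(q,v,Y)=\frac{\|q-Y\|^2}{N}+\frac{\|g-\bar Y\|^2-(\bar S-4v)_+}{v}+\Big(\frac{\bar S-v}{\bar S+v}\Big)^2.\tag{9}$$

When $\bar P\le2v$ and $\bar S\le4v$, the middle term is the squared error divided by the predicted volume.

**Theorem 4** (One scalar suffices).

*(a) For every law and every fixed $v$, the risk of the continuous loss (9) is uniquely minimized at $q=\eta$. The excess risk at that $v$ is at least $\|q-\eta\|^2/v$ whenever $\bar q$ and $\bar\eta$ have mass at most $2v$. With thresholding of $q$ at $\frac12$, the ratio is bounded by an absolute constant.*

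*(b) For every $\varepsilon>0$, there is a loss with outputs $(q,k)\in[0,1]^N\times\{0,\dots,N\}$ that has $q=\eta$ at every optimum of every law and has ratio at most $2+\varepsilon$. Its mask consists of the $k$ largest entries of $q$.*

*(c) Consider a loss with outputs $(q,v)$, where $v$ ranges over any set. Suppose every law has an optimum with $q=\eta$, and the mask always consists of largest entries of $q$. Then the ratio is at least $2-O(N^{-1/3})$.*

In (a), an error in the predicted scale changes the weight of the image but does not move the optimal probabilities.

## 7 CONCLUSION

For recoverable losses with one output per voxel, exact calibration costs a factor of order $\min\{\kappa,\ln N\}$ in the overlap guarantee. Tolerating a small defect helps only slowly. The cause is that the optimal output of such a loss can carry nothing beyond the posterior, and the posterior does not reveal the scale at which Dice weighs errors. Letting the network report that scale reduces the cost to a constant.

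### 7.1 LIMITATIONS

We treat one foreground class, per-image Dice and real-valued losses. The Dice ratio is a worst-case multiplicative guarantee. It does not imply Dice consistency, and our lower bounds do not contradict the empirical gains of Anonymous (2026). Theorem 3 measures approximation by excess risk rather than by posterior error. Apart from the leading constants of $\ln N$ and $2$, our constants are crude. We report no experiments and do not address optimization or generalization.

## REFERENCES

J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 2012.

Anonymous. Image-dependent calibration maps for compound segmentation losses. arXiv:2612.31541, 2026.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Information Theory*, 2005.

J. Bertels, D. Robben, D. Vandermeulen, and P. Suetens. Theoretical analysis and experimental validation of volume bias of soft Dice optimized segmentation maps in the context of inherent uncertainty. *Medical Image Analysis*, 2021.

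D. Bolin and J. Wallin. Local scale invariance and robustness of proper scoring rules. *Statistical Science*, 2023.

B. Dai and C. Li. RankSEG: A consistent ranking-based framework for segmentation. *JMLR*, 2023.

T. Eelbode et al. Optimization for medical image segmentation: Theory and practice when evaluating with Dice score or Jaccard index. *IEEE Trans. Medical Imaging*, 2020.

R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

M. Levandowsky and D. Winter. Distance between sets. *Nature*, 1971.

L. Lux et al. Beyond scalar losses: Calibrating segmentation models via gradient vector field surgery. arXiv:2607.14338, 2026.

A. Mehrtash et al. Confidence calibration and predictive uncertainty estimation for deep medical image segmentation. *IEEE Trans. Medical Imaging*, 2020.

D. Nix and A. Weigend. Estimating the mean and variance of the target probability distribution. *ICNN*, 1994.

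M. Nordström, H. Hult, and A. Maki. Marginal thresholding in noisy image segmentation. arXiv:2304.04116, 2023.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.

L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.

W. Waegeman et al. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014.

Z. Wang and B. Dai. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930, 2026.

M. Wydmuch et al. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018.

M. Yeung et al. Calibrating the Dice loss to handle neural network overconfidence for biomedical image segmentation. *Journal of Digital Imaging*, 2023.

M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

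## SUPPLEMENTARY MATERIAL

## A DEFERRED PROOFS

We use the following direct consequences of the definitions:

$$\frac{|k-S|}{k+S}\le d\le\frac{2|A\triangle Y|}{S+1},\qquad F\le d\ \text{ if }S\ge k,\qquad d\le F\le2d\ \text{ if }S\le k.\tag{10}$$

### A.1 The Dice ratio

**Proposition 1 (normal form).** Eq. (2) gives Eq. (1) by taking expectations. Conversely, assume Eq. (1) and subtract $L(u_Y,Y)$. Call a pair $(u,Y)$ *wrong* if $m(u)\ne Y$. Applying Eq. (1) to a single image shows that $L>0$ on wrong pairs.

Take wrong pairs $(u,Y)$ and $(u_A,Y')$. Consider two images with labels $Y,Y'$ and probabilities proportional to $1/L(u,Y)$ and $1/L(u_A,Y')$. The models $(u,u_{Y'})$ and $(u_Y,u_A)$ have equal loss, so

$$\frac{d(m(u),Y)}{L(u,Y)}\le K\,\frac{d(A,Y')}{L(u_A,Y')}.$$

Scale $L$ so that the maximum of $L(u_A,Y')/d(A,Y')$ over $A\ne Y'$ equals $K$. Then Eq. (2) holds on wrong pairs.

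It remains to exclude $L(u,Y)<0$ when $m(u)=Y$. In that case, a model that outputs $u$ on one image and errs on a sufficiently rare second image would have lower loss than the perfect confident model. This contradicts Eq. (1). ∎

**Proposition 2 (standard losses).** Let $y=\|q-Y\|_1$ and $\Delta=|m(q)\triangle Y|\le2y$. The soft Dice loss is

$$\frac{y}{\sum_iq_i+S}\ge\frac y{2S+y}\ge\frac\Delta{4S+\Delta}\ge\frac{d(m(q),Y)}5,$$

and it equals $d$ on masks. The added term is nonnegative, and on masks it is at most $C|A\triangle Y|/N\le2Cd$.

For a voxelwise loss of finite ratio, $u_Y$ minimizes $L(\cdot,Y)$. The normal form is therefore again voxelwise, and $H(p)=\sum_i\phi_i(\eta_i)$ with $\phi_i(0)=\phi_i(1)=0$. Let voxel $i$ be foreground with small probability $\tau$. If all other voxels are background, Eq. (3) gives $\phi_i(\tau)\ge\tau$. If they are all foreground, it gives $\phi_i(\tau)\le K\tau/(2N-1)$. ∎

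### A.2 The lower bound for exact maps

**Proposition 3 (rigidity).** All laws in this proof live on the window, except in case (iii), where we use all masks. Two consecutive volumes affinely span $\mathbb R^N$, so $p\mapsto\eta(p)$ has rank $N$.

*Step 1: one output is optimal for all laws with a given posterior.* Under (i), this output is $\Psi^{-1}(\eta)$.

Under (ii), the optimum $q(p)$ is continuous in $p$, by compactness and uniqueness. Let $p$ have full support. On an open neighborhood of $\eta(p)$, choose an affine family of laws $\sigma(\eta')$ with posterior $\eta'$ and $\sigma(\eta(p))=p$. The map $\eta'\mapsto q(\sigma(\eta'))$ is continuous, and it is injective because $\Psi$ is a left inverse. Invariance of domain states that a continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ has open image (Hatcher, 2002, Thm. 2B.3). Hence every $p'$ near $p$ has $q(p')=q(\sigma(\eta'))$ for some $\eta'$, and applying $\Psi$ gives $\eta'=\eta(p')$.

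The optimum is thus locally constant on the convex set of full-support laws with a given posterior, and so it is constant there. For two arbitrary laws with equal posterior, mix both with the same full-support law and pass to the limit.

Under (iii), let $O$ be the set of interior outputs that are stationary for some full-support law. It is nonempty. Fix $q\in O$ and such a law $p$. Among signed measures of mass one, those that annihilate $\nabla L(q,\cdot)$ form an affine space of codimension at most $N$. Near $p$, this space lies in the space of measures with mean $\Psi(q)$, which has codimension $N$. The two spaces therefore coincide, and

$$\nabla L(q,Y)=B_q\,(Y-\Psi(q))$$

for an invertible matrix $B_q$. Zero is then interior to the convex hull of these gradients. This persists near $q$, so $O$ is open. Also, $q$ is stationary for the product law with posterior $\Psi(q)$. This property passes to interior limits, so $O$ is relatively closed. Hence $O$ is the open cube. Integrating the gradient shows that $L(q,Y)-L(q_0,Y)$ is affine in $Y$, and by continuity this extends to the closed cube. The optimal outputs therefore depend only on the posterior.

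*Step 2: the label term.* Take full-support laws $p_0,p_1$, and put $p_t=(1-t)p_0+tp_1$. Let $\ell_t$ be the loss vector of the output that Step 1 assigns to $\eta(p_t)$. Let $z$ be a signed measure with zero mass and zero first moments, small enough that all $p_t\pm z$ are laws. Optimality gives $\langle\ell_s-\ell_t,p_t\pm z\rangle\ge0$ and $\langle\ell_t-\ell_s,p_s\pm z\rangle\ge0$. Hence

$$2\,|\langle\ell_s-\ell_t,z\rangle|\le(t-s)\,\langle\ell_s-\ell_t,\,p_1-p_0\rangle.$$

Sum over $s=i/n$ and $t=(i+1)/n$ for $0\le i<n$. The right side telescopes to $\frac1n\langle\ell_0-\ell_1,p_1-p_0\rangle$, which tends to zero. Thus $\langle\ell_1,z\rangle=\langle\ell_0,z\rangle$.

Fix $p_0$ and set $h=\ell_0$. This proves Eq. (4) for full-support laws. For other laws, use $H((1-t)p+tp_0)\to H(p)$ as $t\downarrow0$. Concavity gives one inequality in this limit, and an optimal output for $p$ gives the other. ∎

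**Proposition 4 (growth across scales).** Put $s=(M+1)k$ and $t=1/(s-k)=1/(Mk)$. The volumes $k-1,\dots,s$ form a window, since $(s+1)/k\le M+2$. For $|A|=k$, let $U_j^A$ be uniform on the masks of volume $j$ that contain $A$ or are contained in it. Averaging $U_j^A$ over $A$ gives $U_j$. Let $\tau>0$ be small.

*Eq. (5).* The laws

$$p=(1-\tau)[A]+\tau U^A_{k+1},\qquad p'=(1-\tau t)[A]+\tau t\,U_s^A$$

have the same posterior. For small $\tau$, the mask $A$ is Dice-optimal for $p$. Eq. (3) therefore gives $H(p)\ge\tau/(2k+1)$ and $H(p')\le K\tau t$. Apply Eq. (4), divide by $\tau$, and average over $A$:

$$\langle h,\ U_{k+1}-(1-t)U_k-tU_s\rangle\ge\frac1{2k+1}-Kt.$$

The laws $U_{k+1}$ and $(1-t)U_k+tU_s$ also have the same posterior. By Eq. (4), concavity and $0\le H\le K$, the left side is at most $H_{k+1}-(1-t)H_k\le H_{k+1}-H_k+Kt$.

*Eq. (6).* Let $\mu=k(1-k/N)\in(0,k]$, and consider

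$$p=(1-\tau)[A]+\tau U_k,\qquad p'=\big(1-\tau\mu(1+t)\big)[A]+\tau\mu\,\big(U^A_{k-1}+tU^A_s\big).$$

Both laws omit each voxel of $A$ with probability $\tau(1-k/N)$ and include each other voxel with probability $\tau k/N$. Concavity gives $H(p)\ge\tau H_k$, and Eq. (3) gives $H(p')\le K\tau\mu\,(\frac1{2k-1}+t)$. Apply Eq. (4), divide by $\tau\mu$, and average over $A$:

$$\langle h,\ (1+t)U_k-U_{k-1}-tU_s\rangle\ge\frac{H_k}k-\frac K{2k-1}-Kt.$$

The laws $U_k$ and $(U_{k-1}+tU_s)/(1+t)$ have the same posterior. As before, the left side is at most $(1+t)H_k-H_{k-1}\le H_k-H_{k-1}+Kt$. ∎

**Theorem 1 (price).** Let $n=\lfloor N/(M+1)\rfloor$ and $j=\lfloor n/M\rfloor$, and suppose $j\ge M$. Summing Eq. (5) over $1\le k<j$ gives

$$H_j\ge\tfrac12\ln j-1-\frac{2K}M(1+\ln N).$$

For $k\ge2$, Eq. (6) rearranges to

$$\frac{H_{k-1}}{k-1}\le\frac{H_k}k+\frac K{(k-1)(2k-1)}+\frac{2K}{Mk(k-1)}.$$

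Sum this over $j<k\le n$, using $H_n\le K$ and $\frac1{i(2i+1)}\le\frac1{2i-1}-\frac1{2i+1}$. We obtain

$$H_j\le K\Big(\frac jn+\frac j{2j-1}+\frac2M\Big)\le K\Big(\frac12+\frac4M\Big).$$

The two bounds on $H_j$ yield

$$K\ge\frac{\ln j-2}{1+(12+4\ln N)/M}.$$

For $\kappa\ge3$ and large $N$, choose $M=\min\{\lfloor\kappa\rfloor-2,\lfloor\ln^2N\rfloor\}$. Then $j\ge M$ and $\ln j=\ln N-O(\ln\ln N)$, which gives all three lower bounds. For $\kappa<3$ or bounded $N$, use $K\ge1$.

The upper bounds are Propositions 5 and 6. The latter also covers bounded $N$. ∎

**Theorem 2 (reversal).** Subtract $L(u_Y,Y)$, so that $L\ge0$. The outputs $u_A$ are distinct because $\Psi(u_A)=A$. By uniqueness, $L(u_A,Y)>0$ for $A\ne Y$. Scale $L$ so that the minimum of $L(u_A,Y)$ over nonempty $A\subset Y$ with $|Y|=r|A|$ is $1$. Let $C=\max_{A,Y}L(u_A,Y)$, so that $0\le H\le C$.

Suppose $C<r/2$. Put $s=(2r^2+1)k$ and $t=(r-1)/(2r^2)$. On the window of volumes $k,\dots,s$, the laws

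$$p=(1-\tau)[A]+\tau U_{rk}^A,\qquad p'=(1-\tau t)[A]+\tau t\,U_s^A$$

have the same posterior. As $\tau\to0$, the optimum for $p$ tends to $u_A$, so $\liminf H(p)/\tau\ge1$. Also $H(p')\le C\tau t$. Averaging as in the proof of Eq. (5) gives

$$H_{rk}-H_k\ge1-2Ct>\tfrac12.$$

The hypothesis on $N$ allows $k=1,r,\dots,r^{r-1}$. Hence $H_{r^r}>r/2>C$, a contradiction. So $C\ge r/2$.

Give the first image probability $1-2/r$ and the label of a minimizing pair. Give the second image probability $2/r$ and the label of a maximizing pair. One model predicts the wrong mask of the first pair and is correct on the second image. Its loss is $1-2/r$, and its mean Dice is at most $\frac2{r+1}+\frac2r$. The other model is correct on the first image and predicts the wrong mask of the second pair. Its loss is $2C/r\ge1$, and its mean Dice is at least $1-2/r$. ∎

### A.3 The two optimal losses

**Proposition 5 (spatial softmax).** Let $Z(q)$ be the sum of the weights. Then

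$$L(q,Y)=\ln\frac{Z(Y)}{Z(q)}+\beta\sum_{i=1}^N\pi_q(i)\,(q_i-Y_i).\tag{11}$$

Consequently $R_p(q)-R_p(\eta)=\mathrm{KL}(\pi_q\|\pi_\eta)$. The dummy weight makes $q\mapsto\pi_q$ injective, so $\eta$ is the unique optimum.

Put $b=e^{-\beta}$. A mask of volume $S$ has total weight $Z_S=z+(1-b)S\ge S$, where $z=\Lambda^{-1}+\Lambda^{-2}$. Every ratio of two such weights is at most $1+N\Lambda\le e^\beta$.

*Upper bound.* Eq. (11) gives $L(A,Y)\le\ln(Z_S/Z_k)+\beta F$. If $S\le k$, this is at most $2\beta d$. If $S>k$, put $r=Z_S/Z_k$. Then

$$\ln r\le(2+\ln r)\,\frac{r-1}{r+1}\le(2+\beta)\,d,$$

and $F\le d$. In both cases $L(A,Y)\le(2\beta+2)\,d$.

*Lower bound.* Let $A=m(q)$ and $d=d(A,Y)$. By Eq. (11), $L(q,\cdot)$ is a concave function of the volume plus an affine function. It is therefore submodular:

$$L(q,A)+L(q,Y)\ge L(q,A\cap Y)+L(q,A\cup Y).$$

Since $A$ is a minimizer, each term on the right is at most $L(q,Y)$. Put $r=Z(A\cup Y)/Z(A\cap Y)$. For $\lambda\in[0,1]$, Jensen's inequality gives

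$$\begin{aligned}L(q,Y)&\ge\lambda L(q,A\cap Y)+(1-\lambda)L(q,A\cup Y)\\&\ge-\ln\sum\pi_{A\cap Y}^\lambda\,\pi_{A\cup Y}^{1-\lambda}\\&\ge(1-\lambda)\ln r-\ln\big(1+b^\lambda(r-1)\big).\end{aligned}$$

The last step uses that the unnormalized sum equals $Z(A\cap Y)+(b^\lambda-b)|A\triangle Y|$, and that $b^\lambda-b\le b^\lambda(1-b)$.

If $r>\Lambda$, take $\lambda=\frac12$. Since $br\le2/\Lambda$, for large $N$ we get

$$L\ge-\ln\big(r^{-1/2}+(br)^{1/2}\big)\ge\ln(\sqrt\Lambda/3)\ge2d.$$

If $r\le\Lambda$, take $\lambda=2\ln\Lambda/\beta$, so that $b^\lambda=\Lambda^{-2}$. From $r-1\le r\ln r$ we get $L\ge(1-\lambda-1/\Lambda)\ln r$. Moreover,

$$\ln r\ge2\,\frac{r-1}{r+1}=\frac{2|A\triangle Y|}{k+S+2z/(1-b)}\ge\frac{2d}{1+2z/(1-b)}.$$

In both cases $L\ge(2-O(\ln\Lambda/\Lambda))\,d$. By Proposition 1, the ratio is at most $(\beta+1)(1+O(\ln\Lambda/\Lambda))=\Lambda+O(\ln\Lambda)$. ∎

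**Proposition 6 (shape and volume).** Write $\iota(x)=x-1-\ln x$.

*The optimum.* Extend $W$ to fractional labels $y$ by Eq. (8). Expanding the square shows that $W(q,y)-W(\eta,y)$ is affine in $y$. Hence

$$\mathbb EW(q,Y)-\mathbb EW(\eta,Y)=W(q,\eta),$$

which is positive unless $q=\eta$. Truncation can only lower the risk of $\eta$. It remains to treat outputs $q$ with $W(q,Y_0)>8\kappa$ for some $Y_0$ in the support.

Let $\sigma=\mathbb E\bar S$, and let $s_0$ be the least value of $\bar S$ on the support. Then

$$R_p(\eta)\le\mathbb EW(\eta,Y)=1-\frac{\|\bar\eta\|^2}\sigma+\ln\sigma-\mathbb E\ln\bar S<1+\ln\frac\sigma{s_0}\le\frac\sigma{s_0}.$$

Since $W\le2x-\ln x$, the value $x_0$ at $Y_0$ satisfies either $x_0>4\kappa$ or $\ln(1/x_0)>8\kappa-2$.

- In the first case, $x\ge4\bar S/s_0\ge4$ on the support, so $W\ge\iota(x)\ge x/4\ge\bar S/s_0$.
- In the second case, $W\ge\ln(1/x)-1\ge8\kappa-3-\ln\kappa\ge\kappa\ge\bar S/s_0$ on the support.

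Either way $R_p(q)\ge\sigma/s_0>R_p(\eta)$.

*The ratio.* On masks, $W(A,Y)=|A\triangle Y|/\bar P+\iota(x)$. If $x\in[\frac12,2]$, then $\iota(x)\le|x-1|\le|A\triangle Y|/\bar P\le3d$, so $L\le6d$. Otherwise $d\ge\frac13$, so $L\le24\kappa d$.

For general $q$ with $x\notin[\frac12,2]$, we have $W\ge\iota(x)>\frac16$. For $x\in[\frac12,2]$, we have $(1/x-1)^2\le8\iota(x)$, and therefore

$$\|q-Y\|^2\le2\bar P^2\Big\|\frac{\bar q}{\bar P}-\frac{\bar Y}{\bar S}\Big\|^2+2\Big(\frac1x-1\Big)^2\bar S\le16\,\bar S\,W.$$

Since $|m(q)\triangle Y|\le4\|q-Y\|^2$, Eq. (10) gives $d(m(q),Y)\le128\,L$ in all cases. ∎

### A.4 Approximate maps

**Theorem 3 (lower bound).** Since $K\ge1$, we may assume $N\ge16$. Put $n=\lfloor\sqrt N\rfloor$, $\epsilon=N^{-1/2}$ and $M=\lfloor\log_4n\rfloor$.

For $|A|\le n$, let $Q_A$ be uniform on the supersets of $A$ of volume $n$. Let $Q'_A$ give the full mask probability $(n-|A|)/(N-|A|)\le\epsilon$, and give $A$ the rest. These two laws have the same posterior. The output $w_A=T(\eta(Q_A))$ is $\delta$-optimal for both, and $H(Q'_A)\le\epsilon K$. Hence

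$$L(w_A,A)\le2\delta+2\epsilon K,\qquad R_{Q_A}(w_A)\le H(Q_A)+\delta.$$

*Choosing a scale.* Draw a uniformly random chain $A_0\subset\dots\subset A_M$ with $|A_i|=4^i$. Given $A_i$, the mean of $Q_{A_{i+1}}$ is $Q_{A_i}$. By telescoping,

$$\mathbb E\sum_{i<M}\big[R_{Q_{A_{i+1}}}(w_{A_i})-H(Q_{A_{i+1}})\big]\le M\delta+K.$$

So there are $A\subset B$ with $|B|=4|A|$ such that the excess risk $g(u)=R_{Q_B}(u)-H(Q_B)\ge0$ satisfies $g(w_A)\le\delta+K/M$.

*Moving from $A$ to $B$.* Put $a(u)=L(u,A)$ and $b(u)=R_{Q'_B}(u)$. After normalization, the measures $2^{-j}[A]+Q_B$ and $2^{-j}[A]+Q'_B$ have the same posterior. Its image $w_j$ under $T$ minimizes both $2^{-j}a+g$ and $2^{-j}a+b$ up to $2\delta$. Write $a_j,b_j,g_j$ for the values at $w_j$. Comparing consecutive outputs gives

$$b_j-b_{j+1}\le2^{-j}(a_{j+1}-a_j)+2\delta,\qquad2^{-j-1}(a_{j+1}-a_j)\le g_j-g_{j+1}+2\delta.$$

Combining these and summing over $0\le j<J$ yields $b_0\le b_J+2g_0+6J\delta$. Comparing $w_J$ with $u_B$, and $w_0$ with $w_A$, gives

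$$b_J\le2^{-J}K+\epsilon K+2\delta,\qquad a_0+g_0\le5\delta+2\epsilon K+K/M.$$

Every mask differs in volume from $A$ or from $B$ by a factor of at least two. By Eqs. (2) and (10),

$$\tfrac13\le L(w_0,A)+L(w_0,B)\le a_0+2b_0\le2^{1-J}K+(24+12J)\,\delta+\Big(\frac4M+10\epsilon\Big)K.$$

Take $J=\lceil\log_2(12K)\rceil$. The first term on the right is then at most $\frac16$, and the rest is $O(\delta\ln(2K)+K/\ln N)$. ∎

**Theorem 3 (upper bound).** The output is a tuple of masks $(A_1,\dots,A_J)$, with $u_A=(A,\dots,A)$. Define

$$L=\frac2J\sum_{j=1}^J\ell_j(A_j,Y),\qquad\ell_j(A,Y)=2^jF(A,Y)+\frac{(S-k)_+}S.$$

*The ratio.* The Jaccard distance $\rho(A,Y)=|A\triangle Y|/|A\cup Y|$ is a metric (Levandowsky & Winter, 1971). From $|A\triangle Y|=2|A\setminus Y|+S-k$ and Eq. (10),

$$d\le\rho\le\ell_j\le(2^{j+1}+2)\,d.$$

Let $m$ be a mask minimizing $\sum_j\rho(\cdot,A_j)$. The triangle inequality gives $\rho(m,Y)\le\frac2J\sum_j\rho(A_j,Y)\le L$. Thus Eq. (2) holds with $K=2^{J+4}$.

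*The defect.* Fix a law. Let $z(k)$ be the mean of $1-\eta_i$ over the $k$ voxels of largest posterior, with $z(0)=0$. Let $V(k)=1-\mathbb E[(S-k)_+/S]$. Both functions are nondecreasing, and $V$ is concave with values in $[0,1]$. Among masks of volume $k$, these $k$ voxels minimize the risk of $\ell_j$, with value $1+2^jz(k)-V(k)$. We must choose volumes from $z$ alone, because the posterior does not determine $V$.

Put $n_j=\max\{k:z(k)\le2^{-j}\}$, which is nonincreasing in $j$. The empty mask has risk at most one, so every optimal volume for $\ell_j$ is at most $n_j$. If $n_i\ge1$, then $z(n_i)\ge\mathbb E(1-S/n_i)_+$, and hence $\mathbb P(S\le n_i/2)\le2^{1-i}$. Splitting the range of $S$ at $n_j/2\le\dots\le n_1/2$ gives, for $1\le k\le n_j$,

$$V(k)\le2^{1-j}+8k\sum_{i=1}^j\frac{2^{-i}}{n_i}.$$

Define $G(k)=8\sum_{i\le J:\,n_i\ge1}2^{-i}\min\{1,k/n_i\}$. It takes values in $[0,8]$ and depends only on the posterior. For $k'<k\le n_j$, concavity gives

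$$V(k)-V(k')\le(1-k'/k)\,V(k)\le2^{1-j}+G(k)-G(k').\tag{12}$$

For $0\le j\le J$, let $k_j$ maximize $G(k)-2^jz(k)$, with maximum $E_j\in[0,8]$. Let the $j$-th mask of $T(\eta)$ consist of the $k_j$ voxels of largest posterior.

If the optimal volume for $\ell_j$ exceeds $k_j$, Eq. (12) and the choice of $k_j$ bound the excess risk by $2^{1-j}$. Otherwise monotonicity of $V$ bounds it by $2^jz(k_j)$. Finally, $E_{j-1}\ge E_j+2^{j-1}z(k_j)$, so $\sum_{j=1}^J2^jz(k_j)\le16$. The excess risks sum to at most $18$, and the defect is at most $36/J$. ∎

### A.5 One more output

**Theorem 4(a).** For fixed $v$, the risk is $\|q-\eta\|^2/N+\|g-\bar\eta\|^2/v$ plus a constant. Let $g^*$ be the projection of $\bar\eta$. Projection onto a convex set gives

$$\|g-\bar\eta\|^2-\|g^*-\bar\eta\|^2\ge\|g-g^*\|^2.$$

This proves both statements about the risk. The middle term of Eq. (9) equals

$$\frac{\|g\|^2-2\langle g,\bar Y\rangle+\min\{\bar S,4v\}}v.$$

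It is nonnegative: for $\bar S\le4v$ it is a square, and otherwise we use $\langle g,\bar Y\rangle\le2v$.

Take $u_A=(A,k+1)$, for which $g=\bar A$. The first term of Eq. (9) is at most $2d$, and the last is at most $d$. If $\bar S\le4v$, the middle term is $|A\triangle Y|/v\le5d$. Otherwise it is at most $5$, while $d\ge\frac35$. So $L(u_A,Y)\le12d$.

Now take any output with $L<\frac1{25}$. The last term forces $\frac23<\bar S/v<\frac32$, so $\|g-\bar Y\|^2\le\frac32\bar SL$. The projection has the form $g=(\bar q-\tau)_+$ with $\tau\in[0,1]$. All its entries are at most $1-\tau$, so $\tau^2\bar S\le\|g-\bar Y\|^2$, and $\tau<\frac14$. Every voxel of $m(q)\triangle Y$ then has $|g_i-Y_i|\ge\frac14$. Hence $|m(q)\triangle Y|\le24\bar SL$, and $d\le48L$ by Eq. (10). For $L\ge\frac1{25}$ this bound is trivial. ∎

**Theorem 4(b).** Let $A$ consist of the $k$ largest entries of $q$, with ties broken by index. Define

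$$L(q,k,Y)=F(A,Y)+\frac{(S-k)_+}{S+k}+\frac{\varepsilon\,\|q-Y\|^2}{2N}.$$

For fixed $k$, the choice $q=\eta$ minimizes the risk of the first term and uniquely minimizes that of the last. The second term does not depend on $q$.

The sum of the first two terms lies in $[d,2d]$. For $S\le k$ this is Eq. (10). For $S>k$ each term is at most $d$, and

$$d=\frac{S-k}{S+k}+\frac{2|A\setminus Y|}{S+k}$$

is at most their sum. At $u_A=(A,|A|)$ the last term is at most $\varepsilon d$. ∎

**Theorem 4(c).** Fix a voxel $i$ and a set $B\not\ni i$ of volume $b=\lceil N^{1/3}\rceil$, and let $n=\lceil N^{2/3}\rceil$. With probability $\frac12-\frac1N$, let $Y=\{i\}$. Otherwise let $Y$ be the union of $B$ and $n$ uniformly chosen voxels outside $B\cup\{i\}$. The mask $\{i\}$ has expected error $\frac12+\frac1N$.

A mask made of the largest posteriors either omits $i$ or contains $B$. Its Dice in the first case is thus at most $2/b$. In the second case, every mask has expected Dice at most $2b/n+2n/(N-b-1)$. The optimum with $q=\eta$ therefore has Dice error $1-O(N^{-1/3})$, and Eq. (1) gives the claim. ∎
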